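# Measuring regularity from wavelet maxima alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of the regularity of a signal is retained by the modulus maxima of its continuous wavelet transform. For any real Schwartz wavelet with exactly $r$ vanishing moments, we show that every coefficient is dominated by a maximum at the same or a coarser scale. Hence the maxima determine all Lipschitz exponents below $r$ of a uniformly Hölder function, even at oscillating or non-isolated singularities. For derivatives of the Gaussian, we prove that every maxima line of an $L^p$ signal ($p\ge1$) or of a compactly supported distribution converges. For these wavelets the mass of a weighted structural intensity is equivalent to the $p$th power of the Besov norm of smoothness $\sigma<r-1/p$, and this threshold cannot be raised when $p\ge1$. We also obtain results on the Gaussian modulus maxima method of multifractal analysis that need no self-similarity. For compactly supported signals and $p>2/(r+1)$, the method gives the correct scaling function whenever that function is below $pr-1$. For bounded signals, it bounds the dimension of the set of cusps of each order below $r$, using moments of all real orders.

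**Mathematics Subject Classification.** 42C40, 26A16, 28A80, 35K05.

## 1. Introduction

A standard way to analyze an irregular signal is to keep only the local maxima of the modulus of its wavelet transform, and to follow them toward fine scales. The limits of the resulting lines are read as the positions of the singularities, and the decay of the amplitudes as their Lipschitz exponents. This method goes back to Mallat and Hwang [16] and Mallat and Zhong [17]. It is the basis of the wavelet transform modulus maxima (WTMM) method in multifractal analysis (Muzy *et al.* [18]). Bigot [7] used it to estimate the landmarks of a noisy curve, and summarized the maxima in a function of position called the *structural intensity*. In all these procedures most coefficients are discarded, and the signal itself decides which ones are kept. One would like to know when no information on regularity is lost.

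The available answers need special structure. Jaffard [11] characterized the Lipschitz exponent of a uniformly Hölder function, but his criterion uses all the coefficients. The characterization by maxima in [16] assumes that the maxima near the point lie in a cone, which forces the singularity to be isolated. The WTMM method was justified for self-similar signals by Bacry *et al.* [5] and Jaffard [12]. Jaffard also showed that it can fail, since the maxima may be too dense or too sparse. General results were then obtained by modifying the method [12], or by replacing the maxima with wavelet leaders (Jaffard *et al.* [13]).

Less is known about the limits of the lines. For derivatives of the Gaussian, a line is never interrupted at a positive scale (Yuille and Poggio [22], Hummel and Moniot [10]; see also [2, 3, 6]). This does not prevent it from oscillating forever as the scale tends to zero. In [7], the convergence of the lines and their confinement to a cone are hypotheses.

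We obtain three groups of results, none of which assumes isolated singularities or self-similarity. The wavelet has exactly $r$ vanishing moments.

- For a Schwartz wavelet, the whole transform is dominated by its maxima (Theorem 2.1). So Jaffard's criterion for exponents below $r$ needs to be checked only at the maxima (Theorem 2.2).
- For Gaussian wavelets, every maxima line converges (Theorem 3.2). This holds for any finite sum of derivatives of bounded functions, including observations in white noise.
- For Gaussian wavelets, the structural intensity measures Besov norms of smoothness below $r-1/p$ (Theorem 4.2). The same estimates identify the WTMM scaling function of a compactly supported signal, for $p>2/(r+1)$ and below the level $pr-1$ (Theorem 4.3). For bounded signals we prove the multifractal upper bound for cusps of order below $r$, negative moments included (Theorem 4.4).

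Section 2 treats pointwise regularity, Section 3 the maxima lines, and Section 4 global regularity. Section 5 extends the pointwise result to the edges of an image and lists some open problems. All proofs are in the appendix.

## 2. Wavelet maxima and pointwise regularity

### 2.1. Maxima and structural intensities

By a *signal* we mean a real distribution on $\mathbb R$ which is a finite sum of derivatives, of order zero or more, of bounded functions. This class contains $L^p(\mathbb R)$ for $1\le p\le\infty$, the finite measures and the compactly supported distributions.

Let $r\ge1$, let $\theta$ be a real Schwartz function with $\int\theta=1$, and put $\theta_s=s^{-1}\theta(\cdot/s)$. Define
$$V(x,s)=(f^{(r)}*\theta_s)(x),\qquad W(x,s)=s^rV(x,s).$$
Then $W$ is the wavelet transform of $f$ for $\psi=\theta^{(r)}$. It differs from the transform in [7] by a reflection of $\psi$ and a factor $\sqrt s$. Every real Schwartz wavelet with exactly $r$ vanishing moments is a multiple of such a $\psi$.

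Let $M_s$ be the set of points where $|W(\cdot,s)|$ has a local maximum that is strict on at least one side. For $m\in M_s$ we call $(m,s)$ a *maximum*. Put $\delta=1/(4\|\theta\|_1)$. A maximum is *$L$-prominent* if each of the intervals $[m-Ls,m]$ and $[m,m+Ls]$ contains a point $y$ with
$$|W(y,s)|\le(1-\delta)|W(m,s)|.$$

For Gaussian $\theta$, $\sigma\in\mathbb R$ and $p>0$, we shall use the structural intensities
$$G_{\sigma,p}(x)=\int_0^\infty\sum_{m\in M_s}\Big|\frac{W(m,s)}{s^{\sigma}}\Big|^p\,\theta\Big(\frac{x-m}{s}\Big)\frac{ds}{s}.\tag{2.1}$$
The weighted intensity of [7, Sect. 2.2], with its weights taken in modulus, is $G_{r,1}$.

### 2.2. Domination of the transform by its maxima

**Theorem 2.1.** *Let $0<\beta<r$ and $N>0$. There are constants $C$ and $L$, depending only on $\theta,r,\beta,N$, with the following property. If $f$ is a signal and $W(x,s)\ne0$, there is an $L$-prominent maximum $(m,a)$ with $a\in\{s,2s,4s,\dots\}$ such that*
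$$|W(x,s)|\le C\Big(\frac sa\Big)^{\beta}\Big(1+\frac{|x-m|}{a}\Big)^{-N}|W(m,a)|.\tag{2.2}$$

For bounded $f$, the proof only needs $\theta\in C^r$ with $\theta,\dots,\theta^{(r)}$ of fast decay. It therefore also covers sufficiently smooth B-spline wavelets.

Let $h_f(x_0)$ be the Lipschitz exponent of $f$ at $x_0$. It is the supremum of the $\alpha$ for which $f(x)-P(x)=O(|x-x_0|^\alpha)$ near $x_0$ for some polynomial $P$. We call $f$ *uniformly Hölder* if it is bounded and belongs to $C^\varepsilon(\mathbb R)$ for some $\varepsilon>0$. For $0\le\alpha<r$, consider the condition
$$|W(x,s)|\le C(s+|x-x_0|)^\alpha.\tag{2.3}$$
We use Jaffard's criterion in the following form ([11]; see also [12] and [15, Chap. 6]). If $f$ is bounded and $\alpha<h_f(x_0)$, then (2.3) holds for all $(x,s)$. Conversely, if $f$ is uniformly Hölder and (2.3) holds for all $(x,s)$, then $h_f(x_0)\ge\alpha$.

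**Theorem 2.2.** *Let $f$ be bounded and $0\le\alpha<r$. There is $L=L(\theta,r,\alpha)$ such that, if (2.3) holds at the $L$-prominent maxima near $(x_0,0)$, then it holds for all $(x,s)$ with another constant. Consequently, for every uniformly Hölder $f$ and every $x_0$,*
$$\min\{h_f(x_0),r\}=\min\Big\{\liminf_{\substack{(m,s)\to(x_0,0)\\ m\in M_s}}\frac{\log|W(m,s)|}{\log(s+|m-x_0|)},\ r\Big\}.\tag{2.4}$$
*The lower limit is $+\infty$ if the maxima do not accumulate at $(x_0,0)$.*

## 3. Maxima lines of Gaussian wavelets

In Sections 3 and 4 we take $\theta(x)=(2\pi)^{-1/2}e^{-x^2/2}$.

### 3.1. Convergence of the lines

A *maxima line issued from* $(m_0,s_0)$ is a continuous function $m:(0,s_0]\to\mathbb R$ with $m(s_0)=m_0$ and $m(s)\in M_s$ for all $s$. The next proposition is essentially the classical causality property [3, 10, 22]. We include a proof that covers degenerate maxima and escape to infinity.

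**Proposition 3.1.** *At least one maxima line is issued from every maximum of a signal. Along a line, $|V(m(s),s)|$ is a nonincreasing function of $s$. Lines issued from distinct maxima of the same scale never meet.*

**Theorem 3.2.**

*(i) Every maxima line of every signal has a finite limit as $s\to0$.*

*(ii) If $f$ is bounded and $(m_0,s_0)$ is $L$-prominent, every line issued from $(m_0,s_0)$ satisfies, with $C=C(r,L)$,*
$$|m(s)-m_0|\le Cs_0\sqrt{\log\frac{C\|f\|_\infty}{|W(m_0,s_0)|}},\qquad 0<s\le s_0.\tag{3.1}$$

An observation $f(x)dx+\varepsilon B(dx)$ from the white noise model on $[0,1]$, extended by zero, is almost surely a signal. So every empirical maximum, whatever rule selects it, lies on a connected curve that reaches all finer scales and converges. The last section of [7] asks for a procedure whose estimated maxima lie on such connected curves.

### 3.2. Limits of the lines and singularities

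The following result is a counterpart of [7, Prop. 2.1] with no hypothesis on the lines.

**Corollary 3.3.** *Let $f$ be uniformly Hölder and $h_f(x_0)<r$. Every neighborhood of $x_0$ contains the limit of a maxima line, and $G_{r,1}$ is unbounded in it.*

One cannot ask for a line that converges to $x_0$ itself.

**Proposition 3.4.** *Let $0<\alpha<r$, and let $\chi\in C_c^\infty$ be real, even and equal to $1$ near $0$. The function*
$$f(x)=\chi(x)(\operatorname{sgn}x)^{r+1}|x|^\alpha\cos(\log|x|)$$
*is smooth away from $0$, has $h_f(0)=\alpha$, and satisfies $|f^{(r)}(x)|\le C|x|^{\alpha-r}$ for $x\ne0$. None of its maxima lines converges to $0$.*

Thus, for Gaussian wavelets, the line postulated in Assumption 3.2 of [7] need not exist under Assumptions 3.1 and 3.3 of that paper. This is why (2.4) involves all the nearby maxima.

## 4. Structural intensity and global regularity

### 4.1. The mass of the structural intensity

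For $0<p<\infty$ put
$$I_p(s)=\int|W(x,s)|^p\,dx,\qquad S_p(s)=s\sum_{m\in M_s}|W(m,s)|^p.$$
The next proposition shows that a lack or an excess of maxima at one scale is compensated at other scales.

**Proposition 4.1.** *Let $0<\beta<r$ and $\gamma<pr-1$. There is a constant $C$ such that, for all signals and all $s>0$,*
$$I_p(s)\le C\sum_{j\ge0}2^{-j\beta p}S_p(2^js),\tag{4.1}$$
$$S_p(s)\le C\int_{1/4}^\infty a^{-\gamma}I_p(as)\frac{da}{a}.\tag{4.2}$$

For $\sigma<r$ define
$$\|f\|_{\sigma,p}^p=\int_0^\infty s^{-\sigma p}I_p(s)\frac{ds}s.$$
This is the usual wavelet (quasi-)norm of the homogeneous Besov space $\dot B^\sigma_{p,p}$ (see Ullrich [21]).

**Theorem 4.2.** *Let $0<p<\infty$ and $\sigma<r-1/p$. There is $C=C(r,\sigma,p)$ such that, for every signal,*
$$C^{-1}\|f\|_{\sigma,p}^p\le\int G_{\sigma,p}(x)\,dx\le C\|f\|_{\sigma,p}^p.\tag{4.3}$$
*The first inequality holds for all $\sigma<r$. If $p\ge1$ and $r-1/p<\sigma<r$, the second fails, even on $C_c^\infty$.*

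By Plancherel's formula, $\|f\|_{0,2}$ is a constant multiple of $\|f\|_2$. Hence, for every $r\ge1$ and every real $f\in L^2(\mathbb R)$, the maxima measure the energy of the signal:
$$C^{-1}\|f\|_2^2\le\int_0^\infty\sum_{m\in M_s}|W(m,s)|^2\,ds\le C\|f\|_2^2.$$

### 4.2. The WTMM partition functions

For each maximum $(m,s)$ choose any line issued from it, and let $T(m,s)$ be the supremum of $|W|$ on that line. The two partition functions of the WTMM method [5, 18] are
$$Z(q,s)=\sum_{m\in M_s}|W(m,s)|^q,\qquad Z^*(q,s)=\sum_{m\in M_s}T(m,s)^q,\qquad q\in\mathbb R.$$
Their exponents, and the wavelet scaling function, are
$$\tau(q)=\liminf_{s\to0}\frac{\log Z(q,s)}{\log s},\quad \tau^*(q)=\liminf_{s\to0}\frac{\log Z^*(q,s)}{\log s},\quad \eta(p)=\liminf_{s\to0}\frac{\log I_p(s)}{\log s}.$$
Below the level $pr$, the function $\eta$ records the Besov regularity of $f$ (see [12]). The WTMM method rests on the identity $\tau=\eta-1$.

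**Theorem 4.3.** *For every nonzero compactly supported signal and every $p>2/(r+1)$,*
$$\min\{\tau(p)+1,\ pr-1\}=\min\{\eta(p),\ pr-1\}.$$
*In particular, $\tau(p)=\eta(p)-1$ whenever $\eta(p)<pr-1$. Moreover, $\tau^*(p)=\tau(p)$ whenever $\tau(p)>0$.*

The function $Z^*$ was introduced to handle negative $q$, and so to reach the decreasing part of the singularity spectrum. Arneodo *et al.* [4] explain that the method is suited to cusps, as opposed to oscillating singularities. In the spirit of [4], we call $x_0$ a *cusp of order $h$* if $h_f(x_0)=h$ and there are points $(x_n,s_n)$ with
$$s_n\to0,\qquad|x_n-x_0|\le s_n^{1-o(1)},\qquad |W(x_n,s_n)|\ge s_n^{h+o(1)}.$$
The points $(x_n,s_n)$ need not be maxima, and cusps need not be isolated.

**Theorem 4.4.** *Let $f$ be bounded and let $U$ be an open interval. Compute $\tau^*$ with the sum in $Z^*$ restricted to $M_s\cap U$. For $0\le h<r$, the set $E_h$ of cusps of order $h$ in $U$ satisfies*
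$$\dim_H E_h\le\inf_{q\in\mathbb R}\big(qh-\tau^*(q)\big),$$
*where $\dim_H$ is the Hausdorff dimension and $\dim_H\emptyset=-\infty$.*

## 5. An extension to images and some open problems

Let $f$ be bounded on $\mathbb R^d$, and let $\theta$ be a real Schwartz function on $\mathbb R^d$ with $\int\theta=1$. Put $\theta_s=s^{-d}\theta(\cdot/s)$, $V=\nabla(f*\theta_s)$ and $W=sV$, as in [17]. Call $(m,s)$ an *edge point* if $V(m,s)\neq0$ and $|V(\cdot,s)|$ has a local maximum at $m$ along the gradient line through $m$, strict on at least one side. This is Canny's definition [8], with the gradient line in place of its tangent.

**Proposition 5.1.** *For $0<\beta<1$ and $N>0$, every nonzero $W(x,s)$ satisfies (2.2) for some edge point $(m,a)$ with $a\in\{s,2s,4s,\dots\}$, where $C=C(\theta,\beta,N)$. For uniformly Hölder $f$, formula (2.4) holds with $r=1$ and with edge points in place of maxima.*

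Several questions remain. We have not settled the endpoint $\sigma=r-1/p$ in the upper bound of (4.3). We do not know whether the logarithm in (3.1) is needed. Finally, although Theorem 3.2 (i) applies to noisy data, we derive no rate of convergence for the modes of an estimated structural intensity.

## Appendix

The letters $C$ and $c$ denote constants that may change from line to line.

**Proof of Theorem 2.1.** We choose an extremal point, as in rescaling arguments such as Zalcman's [23], for a weight of the type used by Peetre [19].

Fix a power of two $K>1$ with $K^{\beta-r}\le\delta$, and let $\Lambda\ge1$ be chosen below. For $y\in\mathbb R$ and $a\in\{s,2s,4s,\dots\}$ put
$$\Phi(y,a)=|W(y,a)|\Big(\frac sa\Big)^\beta\Big(1+\frac{|y-x|}{\Lambda^2a}\Big)^{-N}.$$
Since $W$ is bounded on these scales, $\Phi$ attains its positive maximum at some $(y_0,a)$. Multiply $f$ by a constant so that $V(y_0,a)=1$. Comparing $\Phi(y,a)$ and $\Phi(y,Ka)$ with $\Phi(y_0,a)$ gives, for all $y$,
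$$|V(y,a)|\le\Big(1+\frac{|y-y_0|}{\Lambda^2a}\Big)^N,\qquad |V(y,Ka)|\le\delta\Big(1+\frac{|y-y_0|}{\Lambda^2a}\Big)^N.\tag{A.1}$$

We claim that, for $\Lambda$ large, each of $[y_0-2\Lambda a,y_0]$ and $[y_0,y_0+2\Lambda a]$ contains a point where $|V(\cdot,a)|\le1-\delta$. Otherwise $V(\cdot,a)>1-\delta$ on one of these intervals. Let $z$ be its center. The number $A=(f^{(r)}*\theta_a*\theta_{Ka})(z)$ can be computed in two ways:
$$A=\int V(z-au,a)\,\theta_K(u)\,du=\int V(z-au,Ka)\,\theta(u)\,du.\tag{A.2}$$
Take $\Lambda$ so large that $(1+2/\Lambda)^N\le1+\delta$. Then $|V(z-au,a)-1|\le\delta$ for $|u|\le\Lambda$. By (A.1), the two expressions give respectively
$$|A-1|\le\frac14+2\int_{|u|>\Lambda}(2+|u|)^N|\theta_K(u)|\,du,\qquad |A|\le\delta\int\Big(1+\frac{\Lambda+|u|}{\Lambda^2}\Big)^N|\theta(u)|\,du.$$
Both right sides tend to $1/4$ as $\Lambda\to\infty$. This is a contradiction for some $\Lambda=\Lambda(\theta,r,\beta,N)$, and the claim follows.

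Let $y_-<y_0<y_+$ be the points given by the claim. Let $m$ be the leftmost maximizer of $|V(\cdot,a)|$ on $[y_-,y_+]$. Then $(m,a)$ is a $4\Lambda$-prominent maximum, $|W(m,a)|\ge|W(y_0,a)|$, and
$$1+\frac{|x-m|}a\le(1+\Lambda)^2\Big(1+\frac{|x-y_0|}{\Lambda^2a}\Big).$$
Since $|W(x,s)|=\Phi(x,s)\le\Phi(y_0,a)$, we obtain (2.2). $\square$

**Proof of Theorem 2.2.** Apply Theorem 2.1 with $N=\beta=(\alpha+r)/2$, and put $Q=(a+|x-m|)/s\ge1$. Then
$$|W(x,s)|\le CQ^{-\beta}|W(m,a)|,\qquad a+|m-x_0|\le Q\,(s+|x-x_0|).\tag{A.3}$$
As $W$ is bounded, (2.3) holds at all $L$-prominent maxima after its constant is increased. So $|W(x,s)|\le CQ^{\alpha-\beta}(s+|x-x_0|)^\alpha$, which gives (2.3) everywhere. Formula (2.4) follows from Jaffard's criterion. $\square$

**Preliminaries for Section 3.** Put $t=s^2$ and $w(x,t)=\partial_xV(x,\sqrt t)$. The function $w$ is real analytic, is entire in $x$, and solves $\partial_tw=\frac12\partial_x^2w$. We may assume that a maximum exists. Then $w\not\equiv0$, so by analyticity and the equation, $w(\cdot,t)\not\equiv0$ for every $t$.

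Fix $t_0=s_0^2$. There are $M$ and an integer $n\ge1$ such that
$$|w(x,t)|\le Mt^{-(n+1)/2},\qquad0<t\le t_0.\tag{A.4}$$
For bounded $f$ we can take $n=r$ and $M=C\|f\|_\infty$. A *zero curve* is a continuous function $\mu$ on a subinterval of $(0,t_0]$ with $w(\mu(t),t)=0$. A maxima line gives the zero curve $\mu(t)=m(\sqrt t)$. We write $He_n$ for the monic Hermite polynomials orthogonal for the weight $\theta$.

**Lemma 1.** *Let $\mu$ be a zero curve on $[t',t]$, and let $\varphi$ be continuous on $[t',t]$ with $\varphi(t')\le\mu(t')$. Put*
$$\Omega=\{(y,u):t'\le u\le t,\ \mu(u)\le y\le\varphi(u)\}.$$
*Suppose that $H$ solves the heat equation near $\Omega$, that $H\ge0$ on $\Omega$, and that $|w|\le H$ at the points $(\varphi(u),u)$ of $\Omega$. Then $|w|\le H$ on $\Omega$.*

*Proof.* Let $\varepsilon>0$. Suppose that $g=\pm w-H-\varepsilon(u-t')$ has a positive maximum on the compact set $\Omega$. It is attained at a point with $\mu(u)<y<\varphi(u)$, and hence with $u>t'$. There $\partial_ug\ge0$ and $\partial_y^2g\le0$. This contradicts $\partial_ug-\frac12\partial_y^2g=-\varepsilon$. $\square$

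The next lemma says that $w$ is very small on an interval swept by a zero curve.

**Lemma 2.** *Let $\mu$ be a zero curve on $[t',t]$, and put $b=\mu(t')$. For $x$ between $\mu(t)$ and $b$,*
$$|w(x,t)|\le C_nMt^{-(n+1)/2}e^{-(b-x)^2/4t}.$$
*In particular, a zero curve on an interval $(t_1,t_0]$, with $t_1\ge0$, is bounded.*

*Proof.* By symmetry assume $\mu(t)\le b$. Fix $\xi_0>0$ larger than all the zeros of $He_n$. Apply Lemma 1 with $\varphi(u)=b-\xi_0\sqrt u$ and
$$H(y,u)=Mu^{-(n+1)/2}\,\frac{He_n(\xi)e^{-\xi^2/2}}{He_n(\xi_0)e^{-\xi_0^2/2}},\qquad\xi=\frac{b-y}{\sqrt u}.$$
This function is a multiple of the $n$th derivative of the heat kernel centered at $b$. It dominates $|w|$ on $\xi=\xi_0$ by (A.4). We obtain the bound when $b-x\ge\xi_0\sqrt t$, and otherwise it follows from (A.4).

If a zero curve on $(t_1,t_0]$ were unbounded, letting $|b|\to\infty$ would make $w(\cdot,t_0)$ vanish on a half-line. $\square$

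Define the decay rate
$$D(x)=\sup\{d\ge0:\ w(x,t)=O(e^{-d^2/2t})\text{ as }t\to0\},\qquad\sup\emptyset=0.$$
It can be detected along any sequence of times. The argument is a form of the Phragmén–Lindelöf regularity principle of Ahlfors and Heins [1].

**Lemma 3.** *(a) Let $d,\rho>0$ and $t_j\to0$. If $|w(y,t_j)|\le Ce^{-d^2/2t_j}$ for $|y-x|\le\rho$ and all $j$, then $D(x)\ge d$.*

*(b) If $D(x)=\infty$, then $w(x,\cdot)\equiv0$.*

*Proof.* In case (a), fix $0<\kappa<\rho^2/d^2$. For $t_j\le t\le(1+\kappa)t_j$, convolution of $w(\cdot,t_j)$ with the heat kernel gives
$$|w(x,t)|\le Ce^{-d^2/2t_j}+2Mt_j^{-(n+1)/2}e^{-\rho^2/(2\kappa t_j)}.$$
Therefore
$$|w(x,t)|\le Ce^{-d^2/2t}\quad\text{for } t\in\textstyle\bigcup_j[t_j,(1+\kappa)t_j].\tag{A.5}$$
In case (b), (A.5) holds for every $d$, with $\kappa=1$ and $t_j=2^{-j}$.

The function $\zeta\mapsto w(x,1/\zeta)$ is a finite sum of integrals of bounded functions against $y$-derivatives of $\zeta^{1/2}e^{-\zeta y^2/2}$. So it is holomorphic and of polynomial growth on $\operatorname{Re}\zeta\ge1$. Choose $c>0$ and an integer $k\ge0$ such that
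$$F(z)=c(1+z)^{-k}\,w\big(x,1/(1+z)\big)$$
satisfies $|F|\le1$ on $\operatorname{Re}z>0$. Let $\gamma\in[0,\infty]$ be the largest number such that $|F(z)|\le e^{-\gamma\operatorname{Re}z}$ on this half-plane. Both assertions follow once we show that (A.5) implies $\gamma\ge d^2/2$.

Suppose that $\gamma<d^2/2$. The subharmonic function $v=\log|F|+\gamma\operatorname{Re}z$ is nonpositive. By (A.5), there is $c_1>0$ such that $v\le-c_1R_j$ on $[R_j,(1+\kappa)R_j]$ for large $j$, where $R_j=1/((1+\kappa)t_j)-1\to\infty$.

Let $\omega$ be the harmonic measure of the slit $[1,1+\kappa]$ in the slit half-plane. The maximum principle gives $v(z)\le-c_1R_j\,\omega(z/R_j)$. By reflection and Hopf's lemma, $\omega(z)=c_2\operatorname{Re}z+O(|z|^2)$ near $0$, with $c_2>0$. Letting $j\to\infty$ gives $v(z)\le-c_1c_2\operatorname{Re}z$. This contradicts the maximality of $\gamma$. $\square$

**Proof of Proposition 3.1.** We first recall the local structure of the zeros (compare [3]). Let $w(x,t_1)\sim c(x-x_1)^k$ as $x\to x_1$, with $c\neq0$ and $k\ge1$. Taylor's formula and the heat equation give, as $h\downarrow0$ and locally uniformly in $y\in\mathbb C$,
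$$h^{-k/2}w(x_1+\sqrt h\,y,t_1-h)\to c\,He_k(y),\qquad h^{-k/2}w(x_1+\sqrt h\,y,t_1+h)\to c\,i^{-k}He_k(iy).$$
By Hurwitz's theorem, these limits account for all $k$ complex zeros near $x_1$. Just before $t_1$, they are real and simple. Just after $t_1$, none is real if $k$ is even. If $k$ is odd, exactly one is real, and $\partial_xw$ is nonzero there with the sign of $c$.

So two zero curves that meet at time $t_1$ coincide just after $t_1$. Applying this at the last meeting time of two lines proves the third assertion.

On a continuous curve of maxima $V$ does not vanish, so assume $V>0$. Each time $t_1<t_0$ is followed by an interval on which the zero $\mu(t)$ is simple. There $\mu$ is smooth and $\frac{d}{dt}V(\mu(t),\sqrt t)=\frac12\partial_xw<0$. By continuity, $V$ is nonincreasing along the whole curve. This proves the second assertion.

A zero of $w$ is a local maximum of $V$ exactly when $k$ is odd and $c<0$. In that case the leftmost of the $k$ zeros just before $t_1$ is again a local maximum. Thus a curve of maxima can always be continued below a time at which it is defined. By Zorn's lemma there is a maximal such curve from the given maximum, and its domain has the form $(t_1,t_0]$.

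Suppose that $t_1>0$. The curve is bounded by Lemma 2. Its cluster set as $t\downarrow t_1$ is an interval of zeros of $w(\cdot,t_1)$, hence a single point $x_1$. The local structure forces $k$ odd and $c<0$ at this point, and $V>0$ there by monotonicity. So the curve extends to $t_1$, a contradiction. $\square$

**Proof of Theorem 3.2.** (i) The zero curve $\mu$ is bounded by Lemma 2. If it does not converge, choose
$$\liminf_{t\to0}\mu(t)<a<b<\limsup_{t\to0}\mu(t).$$
There are times $t_j\to0$ and $t_j'<t_j$ with $\mu(t_j)<a$ and $\mu(t_j')>b$. Lemma 2 bounds $|w(y,t_j)|$ on $[a,b]$ by $Ct_j^{-(n+1)/2}e^{-(b-y)^2/4t_j}$. By Lemma 3 (a), $D>0$ on $(a,b)$.

Let $a<x<z<b$ and $0<d<D(z)$. Choose $C$ such that $|w(z,u)|\le Cu^{-1/2}e^{-d^2/2u}$ on $(0,t_0]$. Apply Lemma 1 on $[t_j',t_j]$, with $\varphi\equiv z$ and
$$H(y,u)=Cu^{-1/2}e^{-(z+d-y)^2/2u}.$$
We get $|w(y,t_j)|\le H(y,t_j)$ for $a\le y\le z$. Lemma 3 (a), with $\rho$ arbitrarily small, gives $D(x)\ge d+z-x$. Hence
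$$D(x)\ge D(z)+(z-x).$$
The curve also crosses $[a,b]$ infinitely often in the other direction. By symmetry,
$$D(z)\ge D(x)+(z-x).$$
So $D=\infty$ on $(a,b)$. By Lemma 3 (b), $w$ vanishes on $(a,b)\times(0,\infty)$, which is impossible.

(ii) Put $\Delta=|m(s)-m_0|$. Since $|W|\le C\|f\|_\infty$, we may assume $\Delta\ge2Ls_0$. On the interval of length $Ls_0$ going from $m_0$ toward $m(s)$, Lemma 2 gives
$$|\partial_xW(x,s_0)|\le C\|f\|_\infty s_0^{-1}e^{-\Delta^2/16s_0^2}.$$
By prominence, $\delta|W(m_0,s_0)|\le CL\|f\|_\infty e^{-\Delta^2/16s_0^2}$, which gives (3.1). $\square$

**Proof of Corollary 3.3.** Take $h_f(x_0)<\alpha<r$. By Theorem 2.2 and Jaffard's criterion, there are $L$-prominent maxima $(m,a)\to(x_0,0)$ with $|W(m,a)|\ge a^\alpha$. By Theorem 3.2, a line issued from $(m,a)$ converges and stays within $\ell=Ca\sqrt{\log(1/a)}$ of $m$. This proves the first assertion.

On this line $|V|\ge a^{\alpha-r}$. So the integral of $G_{r,1}$ over $[m-\ell-a,m+\ell+a]$ is at least $a^{1+\alpha-r}/2$. Its mean over this interval tends to infinity. $\square$

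**Proof of Proposition 3.4.** The regularity statements are elementary; $h_f(0)\le\alpha$ holds because $\cos(\log x)$ has no limit at $0$.

Put $f_0=(\operatorname{sgn}x)^{r+1}|x|^{\alpha+i}$ and $\nu=\alpha-r+i$. The distribution $f_0^{(r)}$ is odd and homogeneous of degree $\nu$. It equals $cx^\nu$ on $x>0$, with $c\ne0$. Hence
$$V_0(x,s):=(f_0^{(r)}*\theta_s)(x)=s^\nu g(x/s),$$
where $g$ is smooth and odd, and $g(\xi)\sim c\xi^\nu$ as $\xi\to+\infty$. The heat equation becomes
$$(e^{\xi^2/2}g')'=\nu e^{\xi^2/2}g.$$
Since $g\not\equiv0$, we have $g'(0)\ne0$. Also $g(\xi_1)\neq0$ for every $\xi_1>0$. Otherwise, multiplying the equation by $\bar g$ and integrating over $(0,\xi_1)$ would show that $\nu$ is real.

It follows that $V_0(x,s)=x(s+x)^{\nu-1}A(x/s)$ for $x>0$, where $A$ is continuous and has no zero on $[0,\infty]$. Thus $V_0$ has a continuous argument equal to $\log(s+x)+O(1)$, and $|V_0|/x\to\infty$ at the origin.

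The difference $V-\operatorname{Re}V_0$ is odd in $x$. Its $x$-derivative is bounded near the origin, because $\chi=1$ near $0$. So it is $O(x)$ there. Consequently $V$ changes sign along every path in $\{x>0,\ s>0\}$ that tends to the origin. By oddness the same holds in $\{x<0\}$, and $V(0,s)=0$. Since $V$ does not vanish on a maxima line, no line converges to $0$. $\square$

**Proof of Proposition 4.1.** For (4.1), take $N=2/p$ in (2.2). Then
$$|W(x,s)|^p\le C\sum_{j\ge0}2^{-j\beta p}\sum_{m\in M_{2^js}}\Big(1+\frac{|x-m|}{2^js}\Big)^{-2}|W(m,2^js)|^p,$$
and it remains to integrate in $x$.

For (4.2), the idea is that many maxima can crowd together only where $V$ is very small or has a long plateau, and a long plateau is visible at a coarser scale. By dilation take $s=1$, and assume that the right side is finite. Put $\bar I(a)=\int_{a/2}^aI_p(u)\,du/u$.

We use the mean value inequality for the heat equation, valid for all $p>0$ [20, Sect. 5.2]. It bounds $|V|^p$ at a point by a constant times its average over a backward parabolic cylinder with top at that point. Summing over cylinders gives
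$$\sum_{k\in\mathbb Z}\ \sup_{ka\le y\le(k+1)a}|V(y,a)|^p\le Ca^{-1-pr}\bar I(a).\tag{A.6}$$
In particular, $v=V(\cdot,1)$ tends to $0$ at infinity. For $m\in M_1$, put $N=2/p$ and
$$\lambda=|v(m)|,\qquad B=B(m)=\sup_y\,(1+|y-m|)^{-N}|V(y,1/2)|.$$
Let $R=R(m)$ be the smallest $R\ge1$ with $\max_{|y-m|\le R}|v(y)-v(m)|\ge\lambda/2$. It is finite. Let $n(m)$ be the number of points of $M_1$ in $[m-R,m+R]$.

*Step 1: counting the maxima.* We use Jensen's formula, as is customary for nodal sets [9]. Since $v=V(\cdot,1/2)*\theta_{\sqrt3/2}$, the function $v$ is entire and
$$|v(z)|\le C_0B\,(1+|z-m|)^Ne^{(\operatorname{Im}z)^2}.\tag{A.7}$$
In particular $\ell:=\log(C_0B/\lambda)\ge0$. There is $y_0\in[m-R,m+R]$ with $|v'(y_0)|\ge\lambda/(2R)$. By (A.7) and Cauchy's estimate, $|v'|\le CBe^{CR^2}$ on $|z-y_0|\le4R$. Counting the zeros of $v'$ in $|z-y_0|\le2R$ gives $n(m)\le C(R^2+\ell)$.

If $\ell>R^2$, then $\ell\lambda^p=(C_0B)^p\ell e^{-p\ell}\le CB^p/R$. So in all cases
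$$n(m)\lambda^p\le C\big(R^2\lambda^p+B^p/R\big).\tag{A.8}$$

*Step 2: passing to a coarser scale.* Choose $0<\varepsilon<1/2$ with $pr+1-2/(1-\varepsilon)\ge\gamma$. Say that $m$ is of class $i\ge0$ if $2^i\le R<2^{i+1}$, and put $a_i=2^{i(1-\varepsilon)}$. We claim that
$$\lambda\le4|V(m,a_i)|+CBR^{-3/p}.\tag{A.9}$$
This is trivial for $i=0$. For $i\ge1$, write $V(m,a_i)=(v*\theta_b)(m)$, where $b=\sqrt{a_i^2-1}\le R^{1-\varepsilon}$. On $[m-R,m+R]$, the function $v$ has constant sign and $|v|\ge\lambda/2$. Also $\theta_b$ gives mass at least $1/2$ to $[-R,R]$. By (A.7),
$$|V(m,a_i)|\ge\frac\lambda4-C_0B\int_{|u|>R^\varepsilon}(1+R|u|)^N\theta(u)\,du,$$
which proves (A.9). Together with (A.8), it gives
$$n(m)\lambda^p\le C\big(4^i|V(m,a_i)|^p+2^{-i}B(m)^p\big).\tag{A.10}$$

*Step 3: summation.* Each interval $[k2^i,(k+1)2^i)$ contains finitely many maxima, by analyticity. If some of them have class $i$, select one of these, $m$, with the largest $\lambda$. The interval is contained in $[m-R,m+R]$. So its maxima of class $i$ contribute at most $n(m)\lambda^p$ to $S_p(1)$.

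Let $X_i$ be the set of selected points. An interval of length at most $2^i$ contains at most two of them. Hence (A.6) gives
$$\sum_{m\in X_i}|V(m,a_i)|^p\le Ca_i^{-1-pr}\bar I(a_i)$$
and
$$\sum_{m\in X_i}B(m)^p\le C\sum_{k}\sum_{m\in X_i}(1+|m-k/2|)^{-2}\sup_{[k/2,(k+1)/2]}|V(\cdot,1/2)|^p\le C\bar I(1/2).$$
By the choice of $\varepsilon$, we have $4^ia_i^{-1-pr}\le a_i^{-\gamma}$. Summing (A.10) yields
$$S_p(1)\le C\bar I(1/2)+C\sum_{i\ge0}a_i^{-\gamma}\bar I(a_i).$$
The intervals $[a_i/2,a_i]$ have bounded overlap, so this proves (4.2). $\square$

**Proof of Theorem 4.2.** By analyticity the maxima are strict, so they persist under small changes of $s$. The sum in (2.1) is therefore lower semicontinuous, and Tonelli's theorem gives
$$\int G_{\sigma,p}=\int_0^\infty s^{-\sigma p}S_p(s)\frac{ds}s.$$
Integrate (4.1) against $s^{-\sigma p}ds/s$, with $\max(\sigma,0)<\beta<r$. This gives the first inequality. Integrating (4.2), with $\sigma p<\gamma<pr-1$, gives the second.

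Now let $p\ge1$ and $r-1/p<\sigma<r$. Take a real $\chi\in C_c^\infty$ equal to $1$ on $[-2,2]$, and put
$$f_k(x)=\chi(x)\big(x^r/r!+e^{-k}k^{-r}\cos(kx-r\pi/2)\big).$$
These functions form a bounded subset of $C_c^\infty$. Thus $I_p(s)\le C\min(s^{pr},s^{1-p})$ uniformly in $k$, and $\|f_k\|_{\sigma,p}$ is bounded because $0<\sigma<r$.

For $|x|\le1$ and $s\le s_k=(4k)^{-1/2}$,
$$V(x,s)=1+e^{-k-k^2s^2/2}\cos kx+O(e^{-1/(2s^2)}).$$
The amplitude of the cosine is at least $e^{-9k/8}$, while the error is $O(e^{-2k})$. So for large $k$ there are at least $k/4$ maxima with $V\ge1$ at each such scale. Hence
$$\int G_{\sigma,p}\ge ck\,s_k^{1+(r-\sigma)p}\ge ck^{(1-(r-\sigma)p)/2}\to\infty.\qquad\square$$

**Proof of Theorem 4.3.** Let $\kappa<pr-1$. Since $p>2/(r+1)$, we can choose $\gamma<pr-1$ and $0<\beta<r$ such that $\gamma$ and $\beta p$ both exceed $\max(\kappa,1-p)$.

As $f$ has compact support, $I_p$ is locally bounded on $(0,\infty)$ and $I_p(s)\le Cs^{1-p}$ for $s\ge1$. By (4.2), $S_p$ has the same two properties. Split the right sides of (4.1) and (4.2) at scale $1$. The scales above $1$ contribute $O(s^{\beta p})$ and $O(s^\gamma)$ respectively. On the scales below $1$, a bound of order $\kappa$ is preserved because $\beta p>\kappa$ and $\gamma>\kappa$. Therefore, as $s\to0$,
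$$I_p(s)=O(s^\kappa)\iff S_p(s)=O(s^\kappa).$$
Since $S_p(s)=sZ(p,s)$, the first assertion follows.

Along a line, Proposition 3.1 gives $|W(m(a),a)|\le2^r|W(m(2^{-j}s),2^{-j}s)|$ for $2^{-j}s\le a\le2^{1-j}s$. The lines issued from $M_s$ are disjoint, so
$$Z(p,s)\le Z^*(p,s)\le2^{rp}\sum_{j\ge1}Z(p,2^{-j}s).$$
If $\tau(p)>0$, this gives $\tau^*(p)=\tau(p)$. $\square$

**Proof of Theorem 4.4.** Let $x_0\in E_h$, and let $(x,s)$ run through the sequence in the definition of a cusp. Apply Theorem 2.1 with fixed $N=\beta\in(h,r)$, so that (A.3) holds. The bound (2.3) holds for $\alpha=0$ and for every $0<\alpha<h$. For these $\alpha$,
$$s^{h+o(1)}\le CQ^{-\beta}|W(m,a)|\le C_\alpha Q^{\alpha-\beta}s^{\alpha-o(1)}.$$
Since $\alpha$ can be taken arbitrarily close to $h$, we get $Q=s^{-o(1)}$. Therefore
$$a=s^{1-o(1)},\qquad|m-x_0|\le s^{1-o(1)},\qquad|W(m,a)|\ge s^{h+o(1)}.$$

Follow a line from $(m,a)$ down to the dyadic scale $2^{-j}\in(a/2,a]$, reaching a maximum $m'$. Continue with the line chosen in the definition of $T(m',2^{-j})$. The whole curve is a line issued from the $L$-prominent maximum $(m,a)$. By (3.1), it stays within $s^{1-o(1)}$ of $x_0$. So (2.3) gives $T(m',2^{-j})\le s^{h-o(1)}$. Proposition 3.1 gives $T(m',2^{-j})\ge2^{-r}|W(m,a)|\ge s^{h+o(1)}$.

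For $0<\varepsilon<1$ put
$$F_j=\{m\in M_{2^{-j}}\cap U:\ 2^{-j(h+\varepsilon)}\le T(m,2^{-j})\le2^{-j(h-\varepsilon)}\}.$$
We have shown that each point of $E_h$ is within $2^{-j(1-\varepsilon)}$ of $F_j$ for infinitely many $j$.

Fix $q\in\mathbb R$. We may assume $\tau^*(q)>-\infty$, and we take a real $\kappa<\tau^*(q)$. For large $j$ we have $Z^*(q,2^{-j})\le2^{-j\kappa}$, and so
$$\#F_j\le2^{j(qh-\kappa+|q|\varepsilon)}.$$
If the exponent is negative, $F_j$ is eventually empty and $E_h=\emptyset$. Otherwise the covering above gives $\dim_HE_h\le(qh-\kappa+|q|\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\to0$ and $\kappa\to\tau^*(q)$. $\square$

**Proof of Proposition 5.1.** Choose $K$ and $(y_0,a)$ as in the proof of Theorem 2.1, with $r=1$. After rescaling, $a=1$ and $|V(y_0,1)|=1$, and (A.1) holds. Put $u=f*\theta$.

It suffices to show that, for $\Lambda$ large independently of $f$, the gradient line through $y_0$ meets $\{|\nabla u|<1\}$ within length $2\Lambda$ in each direction. The first maximizer of $|\nabla u|$ between two such points is then an edge point, and (2.2) follows as before.

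Suppose that this fails for a sequence $\Lambda\to\infty$, with corresponding functions $f$. Each time there is a gradient arc of length $2\Lambda$, with endpoint $y_0$, on which $|\nabla u|\ge1$. Move its midpoint to the origin, and parametrize it by arc length so that $u$ increases.

By (A.1) and the Arzelà–Ascoli theorem, along a subsequence $u-u(0)$ converges locally uniformly to a $1$-Lipschitz function $u_\infty$. The arcs converge to a $1$-Lipschitz curve $\Gamma:\mathbb R\to\mathbb R^d$ with $\Gamma(0)=0$ and
$$u_\infty(\Gamma(t))-u_\infty(\Gamma(t'))\ge t-t'\qquad(t>t').$$
So $\Gamma$ is an isometry: $\Gamma(t)=te$ for a unit vector $e$, and $u_\infty(te)=t$. Letting $t\to\infty$ in
$$t-|y-te|\le u_\infty(y)\le|y+te|-t$$
gives $u_\infty(y)=y\cdot e$. By dominated convergence,
$$(\nabla u*\theta_K)(0)=\big((u-u(0))*\nabla\theta_K\big)(0)\to e.$$
As in (A.2), this vector equals $(V(\cdot,K)*\theta)(0)$. By (A.1) its modulus is at most $1/4+o(1)$, a contradiction.

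Formula (2.4) now follows as in Theorem 2.2, since Jaffard's criterion also holds on $\mathbb R^d$. $\square$
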